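\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.05in]{geometry}
\usepackage[sort]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\newtheorem*{assumption}{Assumption A}

\newcommand{\pr}{{\mathbf P}}
\newcommand{\ex}{{\mathbf E}}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\U}{{\mathcal U}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\leb}{\operatorname{Leb}}
\newcommand{\inp}{\xrightarrow{\,\pr\,}}

\title{An Exact Criterion for Continuity of the Value Function of a Controlled Risk Process with Regime Switching}
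\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon control, up to ruin, of a one-dimensional regime-switching diffusion. The coefficients are continuous, Lipschitz in the state, and possibly degenerate. The control set is compact and the Markov chain is uncontrolled. We determine exactly the initial data at which the value function is continuous for all continuous costs of polynomial growth. The only obstruction is that, with positive probability, the trajectory of minimal or of maximal drift stays where every control has zero volatility until it reaches zero at an irregular point. For costs satisfying the subsolution condition of Fleming--Soner and Zhu, only the minimal drift matters. As a consequence, if the drift at zero surplus does not depend on time, the value function is continuous at every positive surplus, without boundary regularity and without the subsolution condition.
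\end{abstract}

\section{Introduction}

An insurer who chooses reinsurance or investment so as to minimize its costs up to ruin faces an exit time control problem. Following \cite{Asmussen}, changes in the economic environment are often described by a finite Markov chain, and the surplus then becomes a controlled regime-switching diffusion. When the diffusion degenerates, the ruin time may react discontinuously to the initial surplus, and so may the value function $V$. This is the tangency problem of \cite{KD}. Since continuity of $V$ underlies both dynamic programming and numerical approximation, one would like to know when it holds.

The probabilistic results on this question rest on two hypotheses. The first is \emph{regularity}: from every boundary point, some control leaves the closed domain at once. The second, which we call \emph{compatibility}, is that the terminal cost is a subsolution of the Hamilton-Jacobi-Bellman (HJB) equation, so that an early exit is never a disadvantage. \cite[Section V.2]{FS} obtained regularity from the drift, and \cite{BSY} from either the drift or the normal diffusion. \cite[Theorem 3.4]{Zhu} proved continuity for the regime-switching surplus process under compatibility and a probabilistic form of regularity. That theorem is our starting point. The same two hypotheses appear in the work of \cite{BS} on jump diffusions.

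A second line of work dispenses with compatibility. It derives continuity inside the domain from a strong comparison result for the HJB equation, under structural conditions on the coefficients at the boundary; see \cite{BB,BR,Chaumont,Rokhlin}. Recently \cite{BM} constructed a classical solution for a one-dimensional affine model with unbounded controls, under structural conditions on the costs. All these conditions are sufficient ones. To our knowledge, no necessary and sufficient condition for continuity at a given point has been available for the model of \cite{Zhu}, even with a single regime.

We give such a condition. We assume only that the coefficients are continuous and Lipschitz in the scalar state, that the control set is compact, and that the chain is uncontrolled. From the initial point $z$, follow the ordinary differential equation with the smallest drift ($-$), or with the largest drift ($+$), along the path of the chain. Discard the path if, before ruin, it visits a point where some control has nonzero volatility. Otherwise record the smallest, respectively largest, mean lifetime available just above the point of ruin. Call the expected record $\Delta_\pm(z)$. For continuous costs of polynomial growth, Theorem \ref{thm-main} states the following.
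\begin{itemize}
\item $V$ is continuous at $z$ for all costs if and only if $\Delta_-(z)=\Delta_+(z)=0$.
\item $V$ is continuous at $z$ for all compatible costs if and only if $\Delta_-(z)=0$.
\item $\Delta_-(z)$ and $\Delta_+(z)$ are exactly the jumps at $z$ of the minimal and the maximal mean time to ruin.
\end{itemize}

The regularity hypothesis of \cite{Zhu} forces $\Delta_-\equiv0$, so his theorem is a special case. Neither of his two hypotheses is needed in many situations. Whatever the costs, $V$ is continuous at every point of positive surplus where \emph{one} control has nonzero volatility. It is continuous at all points of positive surplus if the drift at zero is independent of time (Corollary \ref{cor-explicit}). For a single cost that is compatible, and strictly so on the boundary, we also obtain a necessary and sufficient condition for global continuity (Theorem \ref{thm-fixed}).

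The proof uses neither penalization nor the HJB equation. Given a controlled path, we let a path from a nearby point pursue it, first by means of the drift and then by means of independent noise. In one dimension the two paths merge, unless the first one follows a noise-free extremal trajectory. Some of the ideas are classical. Running two scalar diffusions independently until they meet is a standard coupling \citep{Lindvall}. That the values of deterministic problems jump across extremal trajectories tangent to the target goes back to the barriers of \cite{Isaacs}. That the law of an uncontrolled scalar equation with Lipschitz coefficients is absolutely continuous once the noise has acted is due to \cite{BH}. Our method depends on the order of the real line. It does not replace the results cited above in higher dimensions.

Section \ref{sec-form} sets up the problem and Section \ref{sec-cont} proves the criterion. Section \ref{sec-arcs} turns it into conditions on the coefficients and gives examples. Section \ref{sec-concl} lists what remains open. Two measure-theoretic lemmas are proved in Appendix \ref{sec-app}.

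We write $I_A$ for an indicator, $\leb$ for Lebesgue measure, and $\inp$ for convergence in probability. The letter $K$ denotes constants that are uniform over controls and over bounded sets of initial data. A statement containing $\pm$ is read once with the upper and once with the lower signs. Numbered results of \cite{Zhu} refer to the arXiv version.

\section{Problem Formulation}\label{sec-form}

Fix $T>0$, a nonempty compact metric space $U$, and a generator $Q=(q_{ij})$ on $\M=\{1,\dots,m\}$. Put $q=\max_j|q_{jj}|$. The surplus satisfies
\begin{equation}\label{sde}
dX(t)=b(t,X(t),\al(t),u(t))\,dt+\sigma(t,X(t),\al(t),u(t))\,dw(t),
\end{equation}
where $\al$ is a Markov chain with generator $Q$ and $w$ is an independent Brownian motion. The following assumption is in force throughout.

\begin{assumption}
The functions $b,\sigma:[0,T]\times\rr\times\M\times U\to\rr$ are continuous, and
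\[
|b(t,x,j,u)-b(t,y,j,u)|+|\sigma(t,x,j,u)-\sigma(t,y,j,u)|\le\kappa_0|x-y|
\]
for some constant $\kappa_0$ and all values of the arguments.
\end{assumption}

We work on the canonical space of $(W,\al)$, where $W=(w,w')$ is a continuous path in $\rr^2$ and $\al$ is a c\`adl\`ag path in $\M$. Under $\pr_{s,i}$, $W$ is a Brownian motion, and $\al$ is an independent chain that equals $i$ on $[0,s]$ and has generator $Q$ afterwards. Let $\U$ be the set of $U$-valued processes that are predictable for the canonical filtration $\{\F^0_t\}$. Stopping times refer to the usual augmentation $\{\F_t\}$. Every $U$-valued $\{\F_t\}$-progressive process agrees $dt\otimes d\pr_{s,i}$-a.e.\ with an element of $\U$, and we identify the two.

For $u\in\U$, let $X^{t,y,u}$ be the solution of \eqref{sde} on $[t,T]$ that equals $y$ on $[0,t]$. It is not stopped at zero. The ruin time, truncated at $T$, is
\[
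\tau^{t,y,u}=\inf\{r\ge t: X^{t,y,u}(r)\le0\}\wedge T .
\]
We also use this notation when $t$ is a stopping time.

Let $\mathcal D=[0,T]\times[0,\infty)\times\M$. A \emph{cost} is a pair of continuous functions $l:\mathcal D\times U\to\rr$ and $g:\mathcal D\to\rr$ of polynomial growth in $x$. For $X=X^{s,x,u}$ and $s\le t\le\tau=\tau^{s,x,u}$, set
\[
\Phi(t)=\int_s^t l(r,X(r),\al(r),u(r))\,dr+g(t,X(t),\al(t)).
\]
The expected cost and the value function are
\[
J(s,x,i,u)=\ex_{s,i}\Phi(\tau),\qquad V(s,x,i)=\inf_{u\in\U}J(s,x,i,u),\qquad (s,x,i)\in\mathcal D .
\]
The auxiliary motion $w'$ does not change $V$. Indeed, by Fubini's theorem, $J(s,x,i,u)$ is an average of the costs of the controls obtained by freezing the path of $w'$. Thus $V$ is the value function of \cite{Zhu}.

A cost is \emph{compatible} if $g(\cdot,\cdot,j)\in C^{1,2}([0,T]\times[0,\infty))$ for each $j$ and
\begin{equation}\label{compat}
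\tilde l(t,x,j,u):=\Big(l+g_t+b\,g_x+\tfrac12\sigma^2g_{xx}\Big)(t,x,j,u)+\sum_kq_{jk}\,g(t,x,k)\ge0
\end{equation}
on $\mathcal D\times U$. This is the condition on the costs in \cite[Theorem 3.4]{Zhu}.

We collect some standard facts; see \cite{KS,MY}.

\begin{enumerate}
\item[(F1)] For $p\ge2$ and any stopping time $\theta$, solutions of \eqref{sde} satisfy
\[
\ex\sup_t|X(t)|^p\le K,\qquad \ex\sup_{\theta\le t\le(\theta+h)\wedge T}|X(t)-X(\theta)|^p\le Kh^{p/2}.
\]
Hence their laws are tight in $C[0,T]$. In particular, the oscillation of solutions $X_n$ over random intervals whose lengths tend to $0$ in probability also tends to $0$ in probability.

\item[(F2)] The chain jumps in $(\theta,\theta+h]$ with probability at most $qh$. Hence $\pr\{\al(\theta_n)\ne\al(\theta_n')\}\to0$ for stopping times with $\theta_n-\theta_n'\inp0$.

\item[(F3)] We have $\ex\sup_r|X^{t,y,u}(r)-X^{t',y',u}(r)|^2\le K(|t-t'|+|y-y'|^2)$. Also, for $t\le t'$, $\pr_{t',i}$ is $\pr_{t,i}$ conditioned on an event of probability at least $1-q(t'-t)$. By (F1) and the Cauchy--Schwarz inequality, computing an expected cost under $\pr_{t',i}$ rather than $\pr_{t,i}$ changes it by at most $K|t-t'|^{1/2}$.

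\item[(F4)] If $z_n=(s_n,x_n,i)$ is bounded and $\ex_{s_n,i}[\tau^{s_n,x_n,u_n}-s_n]\to0$, then $J(z_n,u_n)-g(z_n)\to0$. This follows from (F1) and (F2).

\item[(F5)] For a compatible cost and a stopping time $\beta$ with $s\le\beta\le\tau$,
\[
\ex_{s,i}[\Phi(\tau)-\Phi(\beta)]=\ex_{s,i}\int_\beta^\tau\tilde l(t,X(t),\al(t),u(t))\,dt\ge0 .
\]
This is It\^o's formula, with the localization removed by dominated convergence on the left and monotone convergence on the right. In particular $V\ge g$.

\item[(F6)] Suppose $dZ=(f+f_1)\,dt+f_2\,dw$ on $[\theta,\theta']$, with $f\ge0$ and $|f_1|+|f_2|\le\kappa_0|Z|$. By variation of constants, $Z$ stays nonnegative if $Z(\theta)\ge0$, and stays positive if $Z(\theta)>0$. In particular, two solutions with the same control preserve weak and strict order.
\end{enumerate}

\section{Continuity}\label{sec-cont}

We first observe that regularity of the boundary does not by itself give continuity.

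\begin{exm}\label{exm-first}
Take one regime, $T=2$, $U=[0,3]$, and $dX=(2(t-1)-u)\,dt$. The control $u=3$ crosses zero at once from every boundary point. Let $l=-1$ and $g=0$, so that the insurer maximizes its lifetime and $u=0$ is optimal. For $s<1$, we have $V(s,x)=-(2-s)$ if $x>(1-s)^2$ and $V(s,x)\ge-(1-s)$ otherwise. Thus $V$ jumps across the parabola $x=(1-s)^2$, which is a noise-free trajectory of maximal drift.
\end{exm}

To describe this mechanism in general, put
\[
b_-=\min_{u\in U}b,\qquad b_+=\max_{u\in U}b,\qquad S=\max_{u\in U}|\sigma| .
\]
These functions of $(t,x,j)$ are continuous and $\kappa_0$-Lipschitz in $x$. Let $a_-,a_+,a_0$ be Borel functions of $(t,x,j)$ at which the three extrema are attained. The extremal mean lifetimes are
\[
R_-(s,x,i)=\inf_{u\in\U}\ex_{s,i}[\tau^{s,x,u}-s],\qquad R_+(s,x,i)=\sup_{u\in\U}\ex_{s,i}[\tau^{s,x,u}-s].
\]
By (F6) they are nondecreasing in $x$, so we may define
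\[
\mu_\pm(t,j)=\lim_{y\downarrow0}R_\pm(t,y,j).
\]
These functions are Borel (Lemma \ref{lem-restart}) and vanish at $t=T$. Roughly speaking, $\mu_-(t,j)=0$ says that ruin can be made immediate from just above $(t,0)$, and $\mu_+(t,j)=0$ says that it cannot be delayed. We regard $(t,0,j)$ as \emph{irregular} for the sign $\pm$ when $\mu_\pm(t,j)>0$.

Given $z=(s,x,i)\in\mathcal D$, let $\xi_\pm$ equal $x$ on $[0,s]$ and solve
\[
\dot\xi_\pm(t)=b_\pm(t,\xi_\pm(t),\al(t)),\qquad t\in[s,T].
\]
Define
\begin{align*}
\zeta_\pm&=\inf\{t\ge s:\xi_\pm(t)\le0\}\wedge T,\\
A_\pm&=\Big\{\int_s^{\zeta_\pm}S(t,\xi_\pm(t),\al(t))\,dt=0\Big\},
\end{align*}
and finally
\begin{equation}\label{Delta}
\Delta_\pm(z)=\ex_{s,i}\big[\mu_\pm(\zeta_\pm,\al(\zeta_\pm))\,I_{A_\pm}\big].
\end{equation}
The time $\zeta_\pm$ is a stopping time of the chain alone, and $A_\pm$ is determined by the chain up to that time. Note that $\Delta_\pm(s,0,i)=\mu_\pm(s,i)$. Lemma \ref{lem-restart} gives
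\begin{equation}\label{restart}
\begin{aligned}
\Delta_-(z)&=\lim_{\delta\downarrow0}\ \inf_{e\in\U}\ex_{s,i}\big[(\tau^{\zeta_-,\delta,e}-\zeta_-)I_{A_-}\big],\\
\Delta_+(z)&=\lim_{\delta\downarrow0}\ \sup_{e\in\U}\ex_{s,i}\big[(\tau^{\zeta_+,\delta,e}-\zeta_+)I_{A_+}\big].
\end{aligned}
\end{equation}
Below we often omit the arguments $t$ and $\al(t)$ of the coefficients.

\begin{lem}\label{lem-lower}
For $z=(s,x,i)\in\mathcal D$ and $y>x$, we have $R_\pm(s,y,i)\ge R_\pm(z)+\Delta_\pm(z)$.
\end{lem}

\begin{proof}
The case $x=0$ follows from monotonicity, so let $x>0$ and $\pr=\pr_{s,i}$. In each step we drop the sign from $\xi,\zeta,A$ and put
\[
\nu=\inf\Big\{t\ge s:\int_s^tS(r,\xi(r),\al(r))\,dr>0\Big\}\wedge T .
\]
Then $A=\{\nu\ge\zeta\}$, and $\sigma(\xi,u)=0$ for all $u$ on $[s,\nu)$. For any solution $X$ with control $u$ we therefore have, on $[s,\nu]$,
\begin{equation}\label{diff}
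d(X-\xi)=\big[b(\xi,u)-b_\pm(\xi)\big]dt+\big[b(X,u)-b(\xi,u)\big]dt+\big[\sigma(X,u)-\sigma(\xi,u)\big]dw .
\end{equation}
The first bracket is nonnegative for the lower sign and nonpositive for the upper sign, so (F6) applies. We write $\tau^X,\tau^Y$ for the ruin times of $X,Y$.

Step 1: the lower sign. Let $X=X^{s,y,u}$ with $u$ arbitrary. Let $Y$ start from $(s,x)$, use $a_-(t,\xi,\al)$ up to $\nu$, and use $u$ afterwards. Then $Y=\xi$ on $[s,\nu]$. By \eqref{diff} and (F6), $X>Y$ on $[s,T]$, and so $\tau^X\ge\tau^Y$. On $A$ we have $\tau^Y=\zeta$ and $X>0$ on $[s,\zeta]$. If moreover $X(\zeta)\ge\delta$, then $\tau^X\ge\tau^{\zeta,\delta,u}$. Hence
\[
\ex[\tau^X-s]\ge R_-(z)+\ex\big[(\tau^{\zeta,\delta,u}-\zeta)I_A\big]-T\,\pr(A\cap\{X(\zeta)<\delta\}).
\]
Let $\delta\downarrow0$, use \eqref{restart}, and take the infimum over $u$.

Step 2: the upper sign. Let $X=X^{s,x,u}$ and $e\in\U$, with $u$ and $e$ arbitrary. By \eqref{diff}, $X\le\xi$ on $[s,\nu]$. Let $Y$ start from $(s,y)$ and use $a_+(t,\xi,\al)$ up to $\nu\wedge\zeta$. Afterwards let it use $u$ on $A^c$ and $e$ on $A$. Then $Y>\xi$ on $[s,\nu\wedge\zeta]$. On $A^c$ this gives $\tau^Y\ge\tau^X$. On $A$ it gives $\tau^X\le\zeta\le\tau^Y$ and $Y(\zeta)>0$. Hence
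\[
R_+(s,y,i)\ge\ex[\tau^X-s]+\ex\big[(\tau^{\zeta,\delta,e}-\zeta)I_A\big]-T\,\pr(A\cap\{Y(\zeta)<\delta\}).
\]
The last term does not depend on $u$ or $e$. Take the supremum over both and let $\delta\downarrow0$.
\end{proof}

The next two lemmas share the following setting. Fix $z=(s,x,i)$ with $s<T$ and $x>0$, and let $\pr=\pr_{s,i}$. Take two sequences $(s_n,x_n)$ and $(t_n,y_n)$ converging to $(s,x)$, and arbitrary controls $u_n\in\U$. We call $X_n=X^{s_n,x_n,u_n}$ the \emph{leader} and denote its ruin time by $\tau_n$.

A \emph{follower} is a pair $(Y,v)$, where $v$ is a control and $Y$ solves \eqref{sde} from $(t_n,y_n)$ with control $v$, except that $dw$ is replaced by $dw'$ between two stopping times. By Lemma \ref{lem-swap}, a follower has the same law, jointly with $\al$, as an ordinary controlled solution from $(t_n,y_n)$.

Put $r_n=\max(s,s_n,t_n)$ and
\[
H_n^+=\{X^{t_n,y_n,u_n}(r_n)\le X_n(r_n)\},\qquad H_n^-=(H_n^+)^c .
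\]
On $H_n^+$ the follower has to move up to reach the leader, and on $H_n^-$ it has to move down.

\begin{lem}\label{lem-chase}
There are followers $(Y_n,v_n)$ and stopping times $\theta_n\in[r_n,T]$ such that:
\begin{enumerate}
\item[\rm(a)] $\pm(X_n-Y_n)\ge0$ on $[r_n,T]$ on the event $H_n^\pm$, and $Y_n=X_n$ on $[\theta_n,T]$ if $\theta_n<T$;
\item[\rm(b)] $\leb\{t:v_n(t)\ne u_n(t)\}+\sup_{t\le T}|X_n(t)-Y_n(t)|\inp0$;
\item[\rm(c)] $\displaystyle I_{H_n^\pm}\Big(\sup_{t\le\theta_n}|X_n(t)-\xi_\pm(t)|+\int_s^{\theta_n}S(t,\xi_\pm(t),\al(t))\,dt\Big)\inp0$.
\end{enumerate}
\end{lem}

\begin{proof}
Step 1: construction. By (F3), there are $h_n\in(0,1]$ with $h_n\to0$ and, for large $n$,
\[
\ex|X^{t_n,y_n,u_n}(r_n)-X_n(r_n)|\le h_n^2 .
\]
Let
\[
\varpi(h)=\sup\Big\{\frac{|\sigma(t,y,j,u)-\sigma(t',y,j,u)|}{1+y^2}:\ |t-t'|\le h,\ y\in\rr,\ j\in\M,\ u\in U\Big\}.
\]
Continuity and linear growth give $\varpi(0+)=0$. Put $\eta_n=h_n^{1/4}+\varpi(h_n)^{1/2}$. We now drop the index $n$ and take the sign $\pm$ on the event $H^\pm\in\F_r$. Define
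\[
\rho=\inf\{t\ge r:S(t,X(t),\al(t))>\eta\}\wedge T,\qquad d(t)=\pm\big(b_\pm(X)-b(X,u)\big)\ge0 .
\]
Consider the following rules.
\begin{itemize}
\item On $[0,r]$, use the control $u$ and the noise $w$.
\item On $(r,\rho]$, use the noise $w$. Use the control $a_\pm(t,X(t),\al(t))$ when $d(t)>h$, and $u(t)$ otherwise.
\item On $(\rho,T]$, use the noise $w'$ and the control $a=a_0(\rho,X(\rho),\al(\rho))$.
\end{itemize}
Let $\theta$ be the first time in $[r,T]$ at which the resulting solution equals $X$, with $\theta=T$ if there is none. The follower $(Y,v)$ obeys these rules up to $\theta$ and uses $u$ and $w$ afterwards. It is driven by $w'$ exactly on $(\bar\rho,\theta]$, where $\bar\rho=\rho\wedge\theta$. Continuity of paths and pathwise uniqueness give (a). Put $Z=\pm(X-Y)$, which is nonnegative on $[r,T]$.

Step 2: pursuit by drift. On $(r,\bar\rho]$, the drift of $Z$ is
\[
\pm\big(b(X,u)-b(X,v)\big)\pm\big(b(X,v)-b(Y,v)\big)\le-d\,I_{\{d>h\}}+\kappa_0Z .
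\]
Therefore
\[
e^{-\kappa_0(t-r)}Z(t)+\int_r^te^{-\kappa_0(t'-r)}d(t')I_{\{d(t')>h\}}\,dt',
\]
stopped at $\bar\rho$, is a nonnegative supermartingale whose initial mean is at most $h^2$. It follows that
\begin{equation}\label{drift1}
\sup_{[r,\bar\rho]}Z\inp0,\qquad \ex Z(\bar\rho)+\ex\int_r^{\bar\rho}d(t)I_{\{d(t)>h\}}\,dt\le Kh^2 .
\end{equation}
Consequently
\begin{equation}\label{drift2}
\ex\leb\{t\le\bar\rho:v(t)\ne u(t)\}\le Kh,\qquad \ex\int_r^{\bar\rho}d(t)\,dt\le Kh .
\end{equation}
On the same interval,
\[
d(X-\xi_\pm)=\big[b_\pm(X)-b_\pm(\xi_\pm)\mp d(t)\big]dt+\sigma(X,u)\,dw,
\]
and $|\sigma(X,u)|\le S(X)\le\eta$ on $[r,\bar\rho)$. The inequalities of Gronwall and Doob, together with \eqref{drift2} and (F1), yield
\begin{equation}\label{drift3}
\ex\sup_{[0,\bar\rho]}|X-\xi_\pm|\to0,\qquad \ex\int_r^{\bar\rho}S(\xi_\pm)\,dt\le T\Big(\eta+\kappa_0\ex\sup_{[0,\bar\rho]}|X-\xi_\pm|\Big)\to0 .
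\end{equation}

Step 3: pursuit by noise. We show that $G=\{\theta>\rho+h\}$ has probability tending to $0$. On $G$ we have $\rho+h<T$ and, by right continuity, $|\sigma(\rho,X(\rho),\al(\rho),a)|\ge\eta$. If the chain does not jump in $(\rho,\rho+h]$, then on that interval
\begin{multline*}
|\sigma(t,Y(t),\al(t),a)-\sigma(\rho,X(\rho),\al(\rho),a)|\\
\le\kappa_0\big(|Y(t)-Y(\rho)|+Z(\rho)\big)+\varpi(h)\big(1+X(\rho)^2\big).
\end{multline*}
Let $G'$ be the part of $G$ on which $|\sigma(t,Y(t),\al(t),a)|\ge\eta/2$ throughout $[\rho,\rho+h]$. By (F1), (F2), \eqref{drift1} and Markov's inequality,
\[
\pr(G\setminus G')\le qh+K\,\frac{h^{1/2}+\varpi(h)}{\eta}\to0 .
\]
The martingale part of $Z$ on $(\bar\rho,\theta]$ is
\[
M(t)=\pm\int_0^tI_{(\bar\rho,\theta]}\big(\sigma(X,u)\,dw-\sigma(Y,a)\,dw'\big).
\]
Since $w$ and $w'$ are independent, $\langle M\rangle(\rho+h)\ge\eta^2h/4\ge h^{3/2}/4$ on $G'$. Since $Z\ge0$, we also have $M\ge-D$ up to time $\rho+h$ on $G'$, where
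\[
D=Z(\bar\rho)+\int_{\bar\rho}^{(\bar\rho+h)\wedge T}\big(|b(X,u)|+|b(Y,v)|\big)\,dt,\qquad \ex D\le Kh .
\]
By the Dambis--Dubins--Schwarz theorem, $M=B(\langle M\rangle)$ for a Brownian motion $B$, possibly on an enlarged space. The reflection principle gives
\[
\pr(G')\le\pr\{D>h^{7/8}\}+\pr\Big\{\min_{[0,h^{3/2}/4]}B\ge-h^{7/8}\Big\}\le Kh^{1/8}.
\]
Thus $\pr(G)\to0$, and so $\theta-\bar\rho\inp0$.

Step 4. The functions $\dot\xi_\pm$ and $S(\xi_\pm)$ are bounded by a deterministic constant. By (F1) and Step 3, the convergences obtained in \eqref{drift1}--\eqref{drift3} extend, in probability, from $\bar\rho$ to $\theta$. The interval $[0,r]$ is covered by (F3) and $r\to s$. After $\theta$ the follower coincides with the leader. This proves (b) and (c).
\end{proof}

\begin{lem}\label{lem-ruin}
There are followers $(Y_n',v_n')$, with ruin times $\tau_n'$, such that
\begin{equation}\label{ruin}
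\limsup_n\ex(\tau_n-\tau_n')^+\le\Delta_+(z),\qquad \limsup_n\ex(\tau_n'-\tau_n)^+\le\Delta_-(z).
\end{equation}
If $\Delta_-(z)=0$, they also satisfy
\begin{equation}\label{close}
\leb\{t\le\tau_n':v_n'(t)\ne u_n(t)\}+\sup_{t\le\tau_n'}|Y_n'(t)-X_n(t)|\inp0 .
\end{equation}
\end{lem}

\begin{proof}
Step 1: the events on which the pursuit fails. Take $Y_n,v_n,\theta_n$ from Lemma \ref{lem-chase}, and let $\lambda_n$ be the smaller of the ruin times of $X_n$ and $Y_n$. Since $x>0$ and $s<T$, the times $\zeta_\pm-s$ have a positive deterministic lower bound. We may thus assume that $r_n<\zeta_\pm$. Put
\[
F_n^\pm=H_n^\pm\cap\{\theta_n\ge\lambda_n\wedge\zeta_\pm\}\in\F_{\zeta_\pm}.
\]
Outside $F_n^+\cup F_n^-$ the paths merge before either is ruined, so their ruin times agree.

Fix $\e>0$. On $F_n^\pm\cap\{\lambda_n<\zeta_\pm-\e\}$ we have $\lambda_n\le\theta_n$, and one of $X_n,Y_n$ vanishes at $\lambda_n$. On the other hand, $\xi_\pm(\lambda_n)\ge\min_{[0,\zeta_\pm-\e]}\xi_\pm$, and this minimum is positive and independent of $n$. By (b) and (c) of Lemma \ref{lem-chase}, the probability of this event tends to $0$. Hence
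\begin{equation}\label{late}
I_{F_n^\pm}(\zeta_\pm-\theta_n)^+\le I_{F_n^\pm}(\zeta_\pm-\lambda_n)^+\inp0 .
\end{equation}
By \eqref{late} and (F1), statement (c) remains true with $F_n^\pm$ and $\zeta_\pm$ in place of $H_n^\pm$ and $\theta_n$. This has two consequences. First, $\pr(F_n^\pm\setminus A_\pm)\to0$, because $\int_s^{\zeta_\pm}S(\xi_\pm)\,dt$ is positive outside $A_\pm$ and does not depend on $n$. Second, $X_n(\zeta_\pm)$ and $Y_n(\zeta_\pm)$ tend to $0$ in probability on $F_n^\pm\cap\{\zeta_\pm<T\}$.

We can therefore choose positive numbers $\delta_n\to0$ and events $N_n$ with $\pr(N_n)\to0$ such that, outside $N_n$, we have $\lambda_n>r_n$ and
\begin{equation}\label{good}
F_n^\pm\subset A_\pm\cap\Big(\{\zeta_\pm=T\}\cup\big\{\max\big(X_n(\zeta_\pm),Y_n(\zeta_\pm)\big)\le\delta_n\big\}\Big).
\end{equation}
Outside $F_n^-$ we keep the follower, that is, $(Y_n',v_n')=(Y_n,v_n)$.

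Step 2: the follower is below. On $F_n^+\setminus N_n$, (a) gives $\tau_n'=\lambda_n\le\tau_n$. By \eqref{good} and (F6), $\tau_n\le\tau^{\zeta_+,\delta_n,u_n}$. Hence, on this event,
\begin{equation}\label{below}
0\le\tau_n-\tau_n'\le(\tau^{\zeta_+,\delta_n,u_n}-\zeta_+)I_{A_+}+(\zeta_+-\lambda_n)^+ .
\end{equation}

Step 3: the follower is above. By \eqref{restart}, we can choose $e_n\in\U$ so that $\hat\tau_n=\tau^{\zeta_-,\delta_n,e_n}$ satisfies
\begin{equation}\label{exitcontrol}
\ex[(\hat\tau_n-\zeta_-)I_{A_-}]\to\Delta_-(z).
\end{equation}
On $F_n^-$, let $\hat Y_n$ equal $Y_n$ up to $\zeta_-$ and continue with the control $e_n$ and the noise $w$. Put
\[
\theta_n'=\inf\{t\ge\zeta_-:\hat Y_n(t)=X_n(t)\}\wedge T .
\]
If $\theta_n'<\tau_n$, switch to $u_n$ at time $\theta_n'$; otherwise keep $e_n$. This defines $(Y_n',v_n')$ on $F_n^-$. It is again a follower, since the interval on which $w'$ is used has only been cut off at $\zeta_-$ on the event $F_n^-\in\F_{\zeta_-}$.

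Consider $F_n^-\setminus N_n$. There $\hat Y_n\ge X_n$ on $[r_n,\theta_n']$. By \eqref{good} and (F6), the ruin time of $\hat Y_n$ is at most $\hat\tau_n$. There are two cases.
\begin{itemize}
\item If $\theta_n'<\tau_n$, then $\hat Y_n>0$ up to $\theta_n'$, so $\theta_n'<\hat\tau_n$. After $\theta_n'$ the follower coincides with the leader, and $\tau_n'=\tau_n$.
\item If $\theta_n'\ge\tau_n$, then $Y_n'=\hat Y_n$ and $\tau_n\le\tau_n'\le\hat\tau_n$.
\end{itemize}
In both cases,
\begin{equation}\label{above}
0\le\tau_n'-\tau_n\le(\hat\tau_n-\zeta_-)I_{A_-}+(\zeta_--\lambda_n)^+ .
\end{equation}

Step 4. All the times are bounded by $T$. Thus \eqref{ruin} follows from \eqref{late}, \eqref{below}--\eqref{above} and \eqref{restart}. Suppose $\Delta_-(z)=0$. Then $I_{F_n^-}(\hat\tau_n-\zeta_-)\inp0$. On $F_n^-\setminus N_n$ and up to time $\tau_n'$, the pair $(Y_n',v_n')$ equals $(Y_n,v_n)$ before $\zeta_-$ and equals $(X_n,u_n)$ after $\hat\tau_n$. Now \eqref{close} follows from Lemma \ref{lem-chase}(b) and (F1).
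\end{proof}

For a locally bounded function $f$ on $\mathcal D$, let $\osc f(z)$ be the difference between its upper and lower semicontinuous envelopes at $z$. Continuity and envelopes are taken jointly in time and surplus, relative to $\mathcal D$.

\begin{thm}\label{thm-main}
Let Assumption A hold and let $z=(s,x,i)\in\mathcal D$.
\begin{enumerate}
\item[\rm(i)] $\osc R_\pm(z)=R_\pm(s,x+,i)-R_\pm(s,x,i)=\Delta_\pm(z)$.
\item[\rm(ii)] $V$ is continuous at $z$ for every cost if and only if $\Delta_-(z)=\Delta_+(z)=0$.
\item[\rm(iii)] $V$ is continuous at $z$ for every compatible cost if and only if $\Delta_-(z)=0$.
\end{enumerate}
\end{thm}

\begin{proof}
Step 1: necessity. Lemma \ref{lem-lower} gives
\[
\osc R_\pm(z)\ge R_\pm(s,x+,i)-R_\pm(z)\ge\Delta_\pm(z).
\]
The cost $(l,g)=(1,0)$ is compatible and has $V=R_-$. The cost $(-1,0)$ has $V=-R_+$. This proves the ``only if'' statements. It remains to prove $\osc R_\pm(z)\le\Delta_\pm(z)$ and the ``if'' statements. For $s=T$ these follow from (F4), so let $s<T$.

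Step 2: the case $x=0$. Let $z_n=(s_n,x_n,i)\to z$, let $r_n=\max(s,s_n)$, and fix $y>0$. With $\pr_{s,i}$-probability tending to $1$, uniformly in $u$, we have $X^{s,y,u}>y/2$ on $[s,r_n]$ and $X^{s_n,x_n,u}(r_n)<y/2$. On this event $\tau^{s_n,x_n,u}\le\tau^{s,y,u}$, by (F6). Using (F3) and then letting $y\downarrow0$, we get
\[
\limsup_nR_\pm(z_n)\le\mu_\pm(s,i)=\Delta_\pm(z).
\]
As $R_\pm\ge0$, this proves (i). If $\Delta_+(z)=0$, then (F4) applies to every sequence of controls, and $V(z_n)\to g(z)=V(z)$. If $\Delta_-(z)=0$, then (F4) applies to some sequence of controls, and $\limsup_nV(z_n)\le g(z)$. For a compatible cost, $V\ge g$ gives the opposite inequality for the lower limit.

Step 3: the case $x>0$, part (i). Choose $(s_n,x_n)$ and $(t_n,y_n)$ along which $R_-$ tends to its lower and upper envelope at $z$, respectively. Let $u_n$ be $1/n$-optimal for $R_-(s_n,x_n,i)$. By Lemmas \ref{lem-ruin} and \ref{lem-swap} and (F3),
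\[
R_-(t_n,y_n,i)\le\ex[\tau_n'-t_n]+o(1)\le R_-(s_n,x_n,i)+\Delta_-(z)+o(1).
\]
For $R_+$, let $(s_n,x_n)$ realize the upper envelope and $(t_n,y_n)$ the lower one. With $1/n$-optimal $u_n$ we obtain in the same way
\[
R_+(t_n,y_n,i)\ge R_+(s_n,x_n,i)-\Delta_+(z)-o(1).
\]

Step 4: the case $x>0$, parts (ii) and (iii). Assume $\Delta_-(z)=0$. Choose $(s_n,x_n)$ and $(t_n,y_n)$ along which $V$ tends to its lower and upper envelope, respectively, and let $u_n$ be $1/n$-optimal for $V(s_n,x_n,i)$. Let $\Phi_n$ and $\Phi_n'$ be the cost processes of the leader and of the follower from Lemma \ref{lem-ruin}. Suppose that $\beta_n\in[s_n,\tau_n]$ are stopping times with
\begin{equation}\label{beta}
\beta_n-\tau_n'\inp0,\qquad \ex\Phi_n(\beta_n)\le\ex\Phi_n(\tau_n).
\end{equation}
By \eqref{close}, (F1), (F2) and the uniform continuity of $l$ and $g$ on compact sets, $\Phi_n'(\tau_n')-\Phi_n(\beta_n)\inp0$. By (F1) and polynomial growth, the convergence holds in $L^1$. Lemma \ref{lem-swap} and (F3) then give
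\[
V(t_n,y_n,i)\le\ex\Phi_n'(\tau_n')+o(1)\le\ex\Phi_n(\tau_n)+o(1)\le V(s_n,x_n,i)+o(1),
\]
so that $\osc V(z)=0$.

It remains to find $\beta_n$. If $\Delta_+(z)=0$ as well, then $\beta_n=\tau_n$ satisfies \eqref{beta}, by \eqref{ruin}. If the cost is compatible, take $\beta_n=\tau_n\wedge\max(\tau_n',r_n)$. The first condition in \eqref{beta} holds because $(\tau_n'-\tau_n)^+\inp0$ and $r_n-t_n\to0$. The second follows from the argument of (F5), since $\beta_n\ge r_n$ on $\{\beta_n<\tau_n\}$.
\end{proof}

\begin{rem}\label{rem-zhu}
Assumption A2 of \cite{Zhu} implies that, for each $t<T$ and $j$, there is a constant control $u$ under which $X^{t,0,u}$ takes negative values immediately after $t$, almost surely. The boundary conditions of \cite{FS} and \cite{BSY}, read on the half-line, imply the same. By (F3), $\tau^{t,y,u}\inp t$ as $y\downarrow0$. Hence $\mu_-\equiv0$ and $\Delta_-\equiv0$, and Theorem \ref{thm-main}(iii) contains \cite[Theorem 3.4]{Zhu}.
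\end{rem}

\section{Grazing Arcs}\label{sec-arcs}

The quantities $\Delta_\pm$ involve the law of the chain. Whether they vanish at \emph{all} points of positive surplus can nevertheless be decided one regime at a time. Let $\mathcal D^\circ=[0,T]\times(0,\infty)\times\M$.

\begin{defn}
A \emph{$\pm$ grazing arc} in regime $j$ is a function $\gamma\in C^1[s,t_0]$, with $0\le s<t_0<T$, such that
\[
\dot\gamma(t)=b_\pm(t,\gamma(t),j)\quad\text{and}\quad S(t,\gamma(t),j)=0\qquad\text{on }[s,t_0],
\]
$\gamma>0$ on $[s,t_0)$, $\gamma(t_0)=0$, and $\mu_\pm(t_0,j)>0$.
\end{defn}

\begin{prop}\label{prop-arcs}
Let Assumption A hold.
\begin{enumerate}
\item[\rm(i)] $\Delta_\pm$ vanishes on $\mathcal D^\circ$ if and only if no regime has a $\pm$ grazing arc.
\item[\rm(ii)] The set of grazing arcs does not depend on $Q$.
\item[\rm(iii)] If a $\pm$ grazing arc in regime $j$ ends at time $t_0$, then
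\begin{equation}\label{tangent}
\begin{gathered}
S(t_0,0,j)=0,\qquad b_\pm(t_0,0,j)=0,\\
b_\pm(t,0,j)<0\ \text{ for some $t<t_0$ arbitrarily close to $t_0$.}
\end{gathered}
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
(i) Given an arc, restrict \eqref{Delta} to the event that the chain does not jump. This gives
\begin{equation}\label{arcbound}
\Delta_\pm(t,\gamma(t),j)\ge e^{-qT}\mu_\pm(t_0,j)>0,\qquad s\le t<t_0 .
\end{equation}
Conversely, suppose $\Delta_\pm(z)>0$ with $z\in\mathcal D^\circ$. On $\{\zeta_\pm<T\}$, the times at which $\xi_\pm$ first reaches the levels $1/k$ increase strictly to $\zeta_\pm$. By (F2), the chain almost surely does not jump at $\zeta_\pm$ on this event. So there is a path in $A_\pm$ with $\mu_\pm(\zeta_\pm,\al(\zeta_\pm))>0$ that has no jump in some interval $[\zeta_\pm-h,\zeta_\pm]$. The restriction of $\xi_\pm$ to this interval is a grazing arc.

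(ii) Fix $(t,j)$. Let $\pi_\pm(h)$ be the limit, as $y\downarrow0$, of the supremum (for $+$) or the infimum (for $-$) over $u$ of $\pr_{t,j}\{\tau^{t,y,u}>t+h\}$. Then
\[
h\,\pi_\pm(h)\le\mu_\pm(t,j)\le h+T\pi_\pm(h).
\]
Since $\pi_\pm$ is nonincreasing, $\mu_\pm(t,j)=0$ if and only if $\pi_\pm(0+)=0$. Conditioning on the absence of jumps in $(t,t+h]$ shows that replacing $Q$ by $0$ changes $\pi_\pm(h)$ by at most $qh$. Hence $\pi_\pm(0+)$ does not depend on $Q$.

(iii) The first equality is part of the definition, and $b_\pm(t_0,0,j)=\dot\gamma(t_0)\le0$. Suppose the inequality is strict. Then $b_\pm(t,0,j)\le-c<0$ on some interval $[t_0,t_0+h]\subset[0,T]$. Start from $(t_0,y,j)$. Use the control $a_-(t,0,j)$ for the lower sign and an arbitrary control for the upper sign. Let $\nu$ be the minimum of $t_0+h$ and the first jump time of the chain. Up to $\tau\wedge\nu$ the drift is at most $-c+\kappa_0X$. Applying It\^o's formula to $e^{-\kappa_0t}X(t)$ gives $\ex[\tau\wedge\nu-t_0]\le Ky$. Since $\nu>t_0$ and $\nu$ depends on neither $y$ nor the control, we get $\mu_\pm(t_0,j)=0$, a contradiction.

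Finally, if $b_\pm(t,0,j)\ge0$ for all $t<t_0$ near $t_0$, then $\dot\gamma\ge-\kappa_0\gamma$ there, and $\gamma$ cannot reach $0$.
\end{proof}

\begin{cor}\label{cor-explicit}
Let Assumption A hold and let the cost be arbitrary.
\begin{enumerate}
\item[\rm(i)] $V$ is continuous at every $z\in\mathcal D^\circ$ with $S(z)>0$.
\item[\rm(ii)] If no $(t_0,j)\in(0,T)\times\M$ satisfies \eqref{tangent} for either sign, then $V$ is continuous on $\mathcal D^\circ$. For a compatible cost, only the lower sign need be excluded.
\item[\rm(iii)] If $t\mapsto b(t,0,j,u)$ is constant, or more generally nonincreasing, for all $j$ and $u$, then $V$ is continuous on $\mathcal D^\circ$.
\item[\rm(iv)] The discontinuities of $V(\cdot,\cdot,i)$ in $\{x>0\}$ lie on countably many solution curves of $\dot\xi=b_-(t,\xi,i)$ or $\dot\xi=b_+(t,\xi,i)$. These curves can be chosen independently of the cost.
\end{enumerate}
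\end{cor}

\begin{proof}
In (i), either $s=T$ or the events $A_\pm$ are null, so $\Delta_\pm(z)=0$. Part (ii) follows from Proposition \ref{prop-arcs} and Theorem \ref{thm-main}. In (iii), the functions $b_\pm(\cdot,0,j)$ are nonincreasing, which rules out \eqref{tangent}.

For (iv), the monotonicity of $R_\pm$ and Theorem \ref{thm-main}(i) show that $\{x:\Delta_\pm(t,x,i)>0\}$ is countable for each $t$. Suppose $\Delta_\pm(s,x,i)>0$ with $x>0$, and let $\xi$ solve $\dot\xi=b_\pm(t,\xi,i)$ with $\xi(s)=x$. For small $h$, the Markov property gives
\[
\Delta_\pm(s,x,i)\le\Delta_\pm(s+h,\xi(s+h),i)+Tqh .
\]
Hence $\xi$ passes at a rational time through a point where $\Delta_\pm(\cdot,\cdot,i)>0$. There are countably many such points, and each of them determines one solution curve for the given sign.
\end{proof}

Theorem \ref{thm-main} concerns a whole class of costs. For strictly compatible costs, the global condition is necessary for each cost separately.

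\begin{thm}\label{thm-fixed}
Let Assumption A hold. Fix a compatible cost with $\tilde l(t,0,j,u)>0$ for all $t<T$, $j\in\M$ and $u\in U$. Then $V$ is continuous on $\mathcal D^\circ$ if and only if no regime has a $-$ grazing arc. It is continuous on $\mathcal D$ if and only if $\mu_-\equiv0$.
\end{thm}

\begin{proof}
Sufficiency follows from Theorem \ref{thm-main}(iii) and Proposition \ref{prop-arcs}(i). For necessity, let $z_n=(s_n,x_n,j)\to(t_0,0,j)$ with $t_0<T$. We claim that
\begin{equation}\label{equiv}
V(z_n)-g(z_n)\to0\quad\Longleftrightarrow\quad R_-(z_n)\to0 .
\end{equation}
The implication from right to left follows from (F4) and $V\ge g$. For the other, (F5) gives controls with $\ex\int_{s_n}^{\tau_n}\tilde l\,dt\to0$. In regime $j$, we have $\tilde l\ge c>0$ on a neighborhood of $(t_0,0)$, uniformly in $u$. Let $\nu_n$ be the first time at which the chain jumps or $(t,X(t))$ leaves this neighborhood. Then $\ex[\tau_n\wedge\nu_n-s_n]\to0$. By (F1) and (F2), $\pr\{\nu_n\le s_n+h\}\le Kh$ for small $h$ and large $n$. Hence $\ex[\tau_n-s_n]\to0$, which proves \eqref{equiv}.

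If $V$ is continuous on $\mathcal D$, then \eqref{equiv} with $z_n=(t_0,1/n,j)$ gives $\mu_-(t_0,j)=0$.

Suppose next that $V$ is continuous on $\mathcal D^\circ$ and that $\gamma$ is a $-$ grazing arc in regime $j$ ending at $t_0$. Let $s_n\uparrow t_0$. Following the arc shows that
\[
R_-(s_n,\gamma(s_n),j)\le(1+qT)(t_0-s_n)\to0 .
\]
By \eqref{equiv}, $V-g$ tends to $0$ along these points. By continuity, it also tends to $0$ along $z_n=(s_n,x_n,j)$ for suitable $x_n>\gamma(s_n)$ with $x_n\to0$. Hence $R_-(z_n)\to0$. But Lemma \ref{lem-lower} and \eqref{arcbound} give $R_-(z_n)\ge e^{-qT}\mu_-(t_0,j)>0$, a contradiction.
\end{proof}

In the first two examples below there is no control, and we omit the signs.

\begin{exm}\label{exm-threshold}
Take one regime, $T=2$, $p>0$, and
\[
dX=2(t-1)\,dt+\big((t-1)^+\big)^p\,dw .
\]
By \eqref{tangent}, a grazing arc must be a piece of the parabola $x=(1-t)^2$, $t\le1$. The solution started from $(1,0)$ is
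\[
X(1+h)=h^2+B\Big(\frac{h^{2p+1}}{2p+1}\Big)
\]
for a Brownian motion $B$. By the law of the iterated logarithm, it takes negative values immediately if $p\le3/2$, and is positive for small $h>0$ if $p>3/2$. Thus $\mu(1)=0$ exactly when $p\le3/2$. Hence $V$ is continuous on $\mathcal D^\circ$ for every cost if and only if $p\le3/2$. In particular, \eqref{tangent} alone does not produce a discontinuity.

Now replace the volatility by $|t-1|^p$. For $p>3/2$ we still have $\mu(1)>0$, so the regularity hypothesis of \cite{Zhu} fails by Remark \ref{rem-zhu}. However, there is no grazing arc, and $V$ is continuous on $\mathcal D^\circ$ for every cost and every $p>0$.
\end{exm}

\begin{exm}
Take two regimes, $T=2$, $\sigma=0$, and
\[
b(t,x,1)=2(t-1),\qquad b(t,x,2)=\min\{2(t-1),-1\}.
\]
The parabola $x=(1-t)^2$, $t\le1$, is a grazing arc in regime $1$, and regime $2$ has none. The two drifts agree for $t\le1/2$. If $q_{21}>0$ and $s<1/2$, then with positive probability the chain moves from regime $2$ to regime $1$ before time $1/2$ and stays there. Hence $\Delta(s,(1-s)^2,2)>0$. If $q_{21}=0$, then $\Delta(\cdot,\cdot,2)=0$. So the location of the discontinuities depends on $Q$, although their existence does not.
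\end{exm}

\begin{exm}
In the seasonal reinsurance model of \cite[Example 3.9]{Zhu}, the retention level $u$ ranges over $[0,1]$ and
\[
\sigma(t,x,1,u)=\sin t+0.5x+0.5u,\qquad \sigma(t,x,2,u)=\cos t+x+2u .
\]
The insurer maximizes its discounted surplus, which corresponds to $l=-e^{-rt}x$ and $g=0$. This cost violates \eqref{compat}, so the theorem of that paper does not apply as stated. Here $S\ge1/4$, and Corollary \ref{cor-explicit}(i) gives continuity on $\mathcal D^\circ$ for this and every other cost. For models with time-independent coefficients, Corollary \ref{cor-explicit}(iii) gives the same conclusion under Assumption A alone.
\end{exm}

\section{Conclusions and Remarks}\label{sec-concl}

For a scalar regime-switching surplus process under Assumption A, we have identified the points at which the value function is continuous for all costs, and those at which it is continuous for all compatible costs. Two test problems, minimizing and maximizing the mean time to ruin, detect every possible discontinuity. Discontinuities at positive surplus can occur only if some regime has a noise-free extremal trajectory that is tangent to the boundary at an irregular point.

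Several questions are not settled here. At a point satisfying \eqref{tangent}, the positivity of $\mu_\pm$ is a local question that we do not reduce to a formula; Example \ref{exm-threshold} shows that it depends on orders of vanishing. We do not prove a comparison principle for the HJB system, nor convergence of numerical schemes. It would also be of interest to allow claims that arrive as jumps, switching rates that depend on the surplus, or several surplus components. Each of these affects the order arguments used above.

\appendix
\section{Exchange of Noises and Random Initial Times}\label{sec-app}

\begin{lem}\label{lem-swap}
Under $\pr=\pr_{s,i}$, let $\theta\le\theta'\le T$ be stopping times and let $v$ be a control. Let $Y$ solve \eqref{sde} from $(t,y)$ with control $v$, and with $dw'$ in place of $dw$ on $(\theta,\theta']$. Then there is $\hat v\in\U$ such that $(Y,v,\al)$ and $(X^{t,y,\hat v},\hat v,\al)$ have the same law. Here controls are identified up to Lebesgue null sets of times.
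\end{lem}

\begin{proof}
Let $\tilde W$ be obtained from $W$ by exchanging the increments of its two coordinates after $\theta$. Apply L\'evy's characterization in the filtration enlarged by the whole path of $\al$. It shows that $(\tilde W,\al)$ has law $\pr$.

We claim that $(\tilde W,\al)$ generates the same augmented filtration as $(W,\al)$. We have $\theta=\vartheta(W,\al)$ a.s., for a functional $\vartheta$ with $\{\vartheta<r\}\in\F^0_r$ for all $r$; see \cite[Chapter IV]{DM}. Put $\tilde\theta=\vartheta(\tilde W,\al)$. If $\tilde\theta<r\le\theta$, then $\tilde W=W$ on $[0,r]$, and hence $\theta<r$, which is absurd. So $\tilde\theta\ge\theta$ a.s. Since the two times have the same law, they are a.s.\ equal. Thus $\theta$ is a stopping time for $(\tilde W,\al)$, and $W$ is recovered from $\tilde W$ by another exchange at $\theta$. This proves the claim.

Apply the same argument to $\tilde W$ and $\theta'$. We obtain $\hat W$ such that $(\hat W,\al)$ has law $\pr$ and generates $\{\F_t\}$, and whose first coordinate drives $Y$. Therefore $v=\hat v(\cdot,\hat W,\al)$ a.e.\ for some $\hat v\in\U$. Strong uniqueness for \eqref{sde} gives the result.
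\end{proof}

The next proof uses a conditioning argument of the kind studied in \cite{CTT}, and a countable covering as in \cite{BT}.

\begin{lem}\label{lem-restart}
The functions $\mu_\pm$ are Borel. Under $\pr_{s,i}$, let $\zeta\in[s,T]$ be a stopping time for the natural filtration $\{\mathcal G_t\}$ of the chain, and let $A\in\mathcal G_\zeta$. Then
\begin{align*}
\lim_{y\downarrow0}\ \inf_{u\in\U}\ex\big[(\tau^{\zeta,y,u}-\zeta)I_A\big]&=\ex\big[\mu_-(\zeta,\al(\zeta))I_A\big],\\
\lim_{y\downarrow0}\ \sup_{u\in\U}\ex\big[(\tau^{\zeta,y,u}-\zeta)I_A\big]&=\ex\big[\mu_+(\zeta,\al(\zeta))I_A\big].
\end{align*}
\end{lem}

\begin{proof}
Step 1. For $y>0$, put
\[
\bar\tau^{t,y,u}=\inf\{r\ge t:X^{t,y,u}(r)<0\}\wedge T,\qquad \bar R(t,y,j)=\inf_{u\in\U}\ex_{t,j}[\bar\tau^{t,y,u}-t].
\]
By the strict order in (F6), $\tau^{t,y,u}\le\bar\tau^{t,y,u}\le\tau^{t,2y,u}$. Hence $\bar R(t,y,j)\to\mu_-(t,j)$ as $y\downarrow0$.

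As functionals of a continuous path, $\tau$ is lower and $\bar\tau$ is upper semicontinuous. By (F3) and Fatou's lemma, for fixed $y,u,j$, the function $t\mapsto\ex_{t,j}[\tau^{t,y,u}-t]$ is lower semicontinuous and $t\mapsto\ex_{t,j}[\bar\tau^{t,y,u}-t]$ is upper semicontinuous. Thus $R_+(\cdot,y,j)$, $\bar R(\cdot,y,j)$ and $\mu_\pm$ are Borel.

By the Lindel\"of property, the supremum defining $R_+(\cdot,y,j)$ and the infimum defining $\bar R(\cdot,y,j)$ are unchanged when $\U$ is replaced by a suitable countable family $\{u^k\}$. For each of the two problems and each $\e>0$, there is therefore a Borel index $k(t,j)$ such that $u^{k(t,j)}$ is $\e$-optimal at $(t,y,j)$.

Step 2. Let $\al^\zeta(t)=\al(\max(t,\zeta))$. By independence and the strong Markov property of the chain, the conditional law of $(W,\al^\zeta)$ given $\mathcal G_\zeta$ is $\pr_{\zeta,\al(\zeta)}$. Freezing the chain up to $\zeta$ in a control $u\in\U$ leaves an element of $\U$. Hence
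\[
\mu_-(\zeta,\al(\zeta))\le\ex[\tau^{\zeta,y,u}-\zeta\mid\mathcal G_\zeta]\le R_+(\zeta,y,\al(\zeta)).
\]
Conversely, use the control $u^{k(\zeta,\al(\zeta))}(\cdot,W,\al^\zeta)$ after $\zeta$. For the first choice of index, the conditional expectation is at least $R_+(\zeta,y,\al(\zeta))-\e$. For the second, it is at most $\bar R(\zeta,y,\al(\zeta))+\e$. Multiply by $I_A$ and take expectations. Letting $\e\downarrow0$ and then $y\downarrow0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Asmussen, 1989]{Asmussen}
Asmussen, S. (1989). Risk theory in a Markovian environment. {\em Scand. Actuar. J.}, pages 69--100.

\bibitem[Bai and Miao, 2026]{BM}
Bai, L. and Miao, L. (2026). Classical solutions for a finite-horizon exit-time problem with degenerate diffusion control. arXiv:2609.15581.

\bibitem[Barles and Burdeau, 1995]{BB}
Barles, G. and Burdeau, J. (1995). The Dirichlet problem for semilinear second-order degenerate elliptic equations and applications to stochastic exit time control problems. {\em Comm. Partial Differential Equations}, 20:129--178.

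\bibitem[Barles and Rouy, 1998]{BR}
Barles, G. and Rouy, E. (1998). A strong comparison result for the Bellman equation arising in stochastic exit time control problems and its applications. {\em Comm. Partial Differential Equations}, 23:1995--2033.

\bibitem[Bayraktar and Song, 2018]{BS}
Bayraktar, E. and Song, Q. (2018). Solvability of the nonlinear Dirichlet problem with integro-differential operators. {\em SIAM J. Control Optim.}, 56:292--315.

\bibitem[Bayraktar et~al., 2011]{BSY}
Bayraktar, E., Song, Q., and Yang, J. (2011). On the continuity of stochastic exit time control problems. {\em Stoch. Anal. Appl.}, 29:48--60.

\bibitem[Bouchard and Touzi, 2011]{BT}
Bouchard, B. and Touzi, N. (2011). Weak dynamic programming principle for viscosity solutions. {\em SIAM J. Control Optim.}, 49:948--962.

\bibitem[Bouleau and Hirsch, 1986]{BH}
Bouleau, N. and Hirsch, F. (1986). Propri\'et\'es d'absolue continuit\'e dans les espaces de Dirichlet et applications aux \'equations diff\'erentielles stochastiques. In {\em S\'eminaire de Probabilit\'es XX}, Lecture Notes in Math. 1204, pages 131--161. Springer, Berlin.

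\bibitem[Chaumont, 2004]{Chaumont}
Chaumont, S. (2004). Uniqueness to elliptic and parabolic Hamilton--Jacobi--Bellman equations with non-smooth boundary. {\em C. R. Math. Acad. Sci. Paris}, 339:555--560.

\bibitem[Claisse et~al., 2016]{CTT}
Claisse, J., Talay, D., and Tan, X. (2016). A pseudo-Markov property for controlled diffusion processes. {\em SIAM J. Control Optim.}, 54:1017--1029.

\bibitem[Dellacherie and Meyer, 1978]{DM}
Dellacherie, C. and Meyer, P.-A. (1978). {\em Probabilities and Potential}. North-Holland, Amsterdam.

\bibitem[Fleming and Soner, 2006]{FS}
Fleming, W. and Soner, H. (2006). {\em Controlled Markov Processes and Viscosity Solutions}. Springer, New York, second edition.

\bibitem[Isaacs, 1965]{Isaacs}
Isaacs, R. (1965). {\em Differential Games}. Wiley, New York.

\bibitem[Karatzas and Shreve, 1991]{KS}
Karatzas, I. and Shreve, S. (1991). {\em Brownian Motion and Stochastic Calculus}. Springer, New York, second edition.

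\bibitem[Kushner and Dupuis, 2001]{KD}
Kushner, H. and Dupuis, P. (2001). {\em Numerical Methods for Stochastic Control Problems in Continuous Time}. Springer, New York, second edition.

\bibitem[Lindvall, 1992]{Lindvall}
Lindvall, T. (1992). {\em Lectures on the Coupling Method}. Wiley, New York.

\bibitem[Mao and Yuan, 2006]{MY}
Mao, X. and Yuan, C. (2006). {\em Stochastic Differential Equations with Markovian Switching}. Imperial College Press, London.

\bibitem[Rokhlin, 2014]{Rokhlin}
Rokhlin, D. (2014). Verification by stochastic Perron's method in stochastic exit time control problems. {\em J. Math. Anal. Appl.}, 419:433--446.

\bibitem[Zhu, 2011]{Zhu}
Zhu, C. (2011). Optimal control of the risk process in a regime-switching environment. {\em Automatica}, 47:1570--1579. arXiv:1009.3247.

\end{thebibliography}

\end{document}
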